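# Small Memory Forces Wavelets in Unconstrained Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding converts any dictionary into an unconstrained dynamic regret bound, at very different costs in memory. Over $T$ rounds, the Haar dictionary stores $O(\log T)$ vectors, while the Fourier dictionary stores $T$. We ask which bounds can be guaranteed by an *arbitrary* algorithm that carries $B$ bits between rounds.

The following answers hold in fixed dimension, up to logarithmic factors. (i) The bounds attainable deterministically are exactly those that dominate a multiresolution norm with $B$ wavelets per dyadic interval. (ii) Every algorithm with polylogarithmic memory, even a randomized one, is matched on every comparator by sparse coding over a single orthonormal multiwavelet basis. (iii) If a guarantee must survive delaying and slowing down the comparator, then $B$ bits improve on the Haar algorithm of Zhang, Cutkosky and Paschalidis by at most a factor $\sqrt B$, comparator by comparator. This factor is sharp, and we determine the optimal regret for each comparator and each memory budget.

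## 1 Introduction

A learner can exploit a temporal pattern only if it remembers enough of the past to recognize it. A few running averages suffice to follow a drift, whereas a cycle of unknown period seems to require much more. This paper determines which patterns can be exploited with a given amount of memory.

We work in *Online Convex Optimization* (OCO) on an unbounded domain. In each round $t=1,\ldots,T$:

1. The algorithm predicts $x_t\in\mathbb R^d$.
2. Having seen $x_1,\ldots,x_t$, the environment $\mathcal E$ selects a convex loss $l_t$, which is $1$-Lipschitz in the Euclidean norm.
3. The algorithm observes $l_t$ and pays $l_t(x_t)$.

The *dynamic regret* against a comparator sequence $u=(u_1,\ldots,u_T)\in\mathbb R^{dT}$ is
$$\mathrm{Reg}(u)=\sup_{\mathcal E}\ \mathbb E\Big[\sum_{t=1}^T l_t(x_t)-\sum_{t=1}^T l_t(u_t)\Big].$$
It cannot be small for every $u$, so a guarantee is a function of the comparator.

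Zhang, Cutkosky and Paschalidis [ZCP23] gave a general way to produce such functions. Their sparse coding algorithm runs one static learner for each feature in a dictionary and adds the predictions. For an orthonormal basis $\{h_n\}$ of $\mathbb R^{dT}$ and any $\varepsilon>0$, their Theorem 1 gives
$$\mathrm{Reg}(u)\le\varepsilon+\tilde O\Big(\sum_n|\langle h_n,u\rangle|\Big).\tag{1}$$
In general, every feature occupies memory. The Haar wavelet version, called Haar OLR, is an exception, because only $O(\log T)$ wavelets are nonzero in any round.

Is the wavelet structure one of many ways to save memory, or the only way? An arbitrary algorithm could use nonlinear summaries, private randomness, or hypotheses that it tests and discards. We show that these devices give essentially nothing beyond wavelets.

This also bears on the optimality of Haar OLR, which [ZCP23] leaves open. Without some restriction, no algorithm is best for all comparators, since any particular $u$ can be added to the dictionary. We identify two natural restrictions under which Haar OLR is best for all of them.

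### 1.1 Contribution

Our results fall into two groups.

1. **A characterization of memory-bounded regret.** From any $B$-bit algorithm we extract an orthogonal wavelet decomposition, with $\tilde O(B+d)$ dimensions per dyadic interval, whose coefficients bound the algorithm's regret from below at every comparator (Theorem 1). A converse algorithm (Theorem 2) makes this tight for polylogarithmic memory, and at all memory sizes for the features of a dictionary of polynomial size. For deterministic algorithms we obtain a characterization without either restriction (Theorem 3).

2. **Instance optimality of Haar OLR.** Suppose the comparator may start late and run at a speed between $1/2$ and $1$. The optimal $B$-bit regret is then an explicit norm $\|u\|_{(B)}$: collect adjacent Haar coefficients into groups of size $B$, and add the Euclidean norms of the groups (Theorem 4). This holds even if the algorithm is designed for $u$. For polylogarithmic $B$, it is the Haar OLR bound.

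| Comparators ($d=1$) | Bound in [ZCP23] | Numbers stored in [ZCP23] | Optimal regret with $B$ bits |
|---|---|---|---|
| Delayed and slowed copies of $u$ | $\lVert u\rVert_{\rm Haar}$ | $O(\log T)$ | $\lVert u\rVert_{(B)}$ |
| $k$ Fourier coefficients, energy $E$ | $\sqrt{kE}$ | $O(T)$ | $\sqrt{kET/B}$, for $k\le B$ |
| Fourier power law with exponent $\alpha$ | $T^{3/2-\alpha}$ | $O(T)$ | $TB^{1/2-\alpha}$ |

*Table 1. Rates up to logarithmic factors. Each entry of the last column has matching upper and lower bounds.*

Our results concern memory, not running time. The upper and lower bounds match for fixed $d$, and we display the dependence on $d$ throughout.

### 1.2 Related work

**Unconstrained dynamic regret.** Path length bounds on unbounded domains were obtained in [JC22] and refined in [ZCP23]. Later work replaced dictionaries by quadratic norms [JO24] and kernels [JROC25], and treated movement costs [QJEZ26] and gradient variation [ZJCZ26]. The closest lower bounds are the minimax path length bound of [ZLZ18] and the tradeoff of [JO24] between a quadratic comparator norm and a variance penalty. Both exhibit *some* hard comparator in a norm ball, and neither involves memory. Our main lower bounds apply to each comparator.

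**Memory in online learning.** Memory and regret tradeoffs for unstructured experts were established in [SWXZ22, PZ23, PR23]. Peng and Rubinstein [PR23] suggest structured experts as a further direction. Here the comparators are known sequences, and the memory requirement depends on their geometry. The nearest result in spirit is that turnstile streaming algorithms can be replaced by linear sketches [LNW14]. That theorem concerns functions of an accumulated vector, and its proof is different from ours.

**Techniques.** Bases with several wavelets per interval appear in [Alp93], and grouped wavelet coefficients in block thresholding [Cai99]. Averaging over translations and dilations is the mechanism behind Calderón's reproducing formula [Mey92]. Defeating a small automaton with a long random cycle is an idea from repeated games [BP93]. We also use ridge leverage scores [AM15], with a leave-one-out argument in the style of [CLM+15]. Lemma 5 is a variant of the passage from volume to Gaussian width in [MP87, Pis89]. Our algorithm combines random playout [RSS12], reward and regret duality [MO14], and additive aggregation [Cut19, ZCP23].

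### 1.3 Notation

The horizon $T\ge4$ is a known power of two, and $L=\log_2(2dT)$. The letters $C,c$ denote positive absolute constants that may change between lines. The notation $\tilde O$ hides powers of $L$ and, where applicable, logarithms of the comparator's magnitude and of $1/\varepsilon$.

For an interval $I\subseteq[1:T]$, let $\mathbb R^{dI}$ be the space of sequences supported on $I$, and let $u_I$ be the restriction of $u$ to $I$. Orthogonal projection onto $W$ is $\Pi_W$, and $\mathrm{dist}$ is Euclidean distance. The gauge of a symmetric convex set $\mathcal U$ is $\|\cdot\|_{\mathcal U}$. We write $\gamma$ for a standard Gaussian vector.

## 2 The general multiresolution framework

Section 2.1 defines memory-bounded algorithms and multiresolution norms. Section 2.2 shows that each determines the other.

### 2.1 Setting

**Algorithms with $B$ bits.** For an integer $B\ge1$, such an algorithm has a state $\sigma_t\in\{0,1\}^B$ and evolves by
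$$x_t=\mathrm{predict}_t(\sigma_t,\omega),\qquad \sigma_{t+1}=\mathrm{update}_t(\sigma_t,l_t,\omega).$$
The maps are arbitrary measurable functions. The private random seed $\omega$, the clock and the description of the maps are all free. Only information about past losses is charged. We assume that the predictions are bounded by some constant, whose value plays no role. An algorithm is deterministic if it has no seed.

Let $R(u)$ be the larger of the algorithm's regrets against $u$ and $-u$, when the environment is restricted to linear losses. Any guarantee that is an even function of $u$, such as (1), is at least $R(u)$. Our lower bounds are stated for $R$, while our upper bounds hold for all convex Lipschitz losses.

**Wavelet decompositions.** Let $\mathcal D$ consist of the $T-1$ dyadic intervals of length at least two, together with an extra copy of $[1:T]$, denoted by $*$. A *wavelet decomposition of rank $m$* is an orthogonal direct sum
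$$\mathbb R^{dT}=\bigoplus_{I\in\mathcal D}W_I,\qquad W_I\subseteq\mathbb R^{dI},\qquad \dim W_I\le m.$$
We abbreviate $\Pi_{W_I}$ to $\Pi_I$. The spaces need not be translates or dilates of one another. The Haar decomposition has rank $d$.

**Multiresolution norms.** A *multiresolution norm of rank $m$* has the form
$$\mathcal N(u)=\sum_{I\in\mathcal D}\|\Pi_Iu\|_I,$$
where the decomposition has rank $m$, and each $\|\cdot\|_I$ is a norm on $W_I$ whose unit ball has Gaussian width at most one:
$$\mathbb E\max\{\langle\gamma,w\rangle:w\in W_I,\ \|w\|_I\le1\}\le1.\tag{2}$$
Testing (2) on a pair $\pm w$ gives $\|w\|_I\ge\sqrt{2/\pi}\,\|w\|_2$. On a short list of comparators, this inequality can nearly be reversed.

**Lemma 1.** *For any wavelet decomposition and any $h_1,\ldots,h_N\in\mathbb R^{dT}$, some multiresolution norm on that decomposition satisfies*
$$\mathcal N(h_n)\le\sqrt{2\ln(2N+2dT)}\ \sum_I\|\Pi_Ih_n\|_2\qquad\text{for all }n.$$

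*Proof.* Normalize the nonzero vectors $\Pi_Ih_n$, append an orthonormal basis of $W_I$, and take the symmetric convex hull. Its Gaussian width is at most $\sqrt{2\ln(2N+2dT)}$. Define $\|\cdot\|_I$ as this number times the gauge of the hull. ∎

### 2.2 Main result

We first show that small memory forces a wavelet structure.

**Theorem 1.** *Consider any $B$-bit algorithm, possibly randomized, and any $\varepsilon>0$ with $R(0)\le\varepsilon$. There is a wavelet decomposition of rank $O(d+BL)$ such that*
$$\sum_{I\in\mathcal D}\|\Pi_Iu\|_2\le C\sqrt d\,L^2\,\big(R(u)+\varepsilon\big)\qquad\text{for all }u\in\mathbb R^{dT}.$$

Since $R(0)\le R(u)$, the additive term can be dropped whenever $R(0)>0$. In the other direction, every multiresolution norm is attainable with little memory.

**Theorem 2.** *For every multiresolution norm $\mathcal N$ of rank $m$ and every $\varepsilon>0$, a deterministic algorithm with $O(mL^2)$ bits guarantees*
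$$\mathrm{Reg}(u)\le\varepsilon+\mathcal N(u)\Big(9+\ln_+\frac{T\mathcal N(u)}{\varepsilon}\Big)\qquad\text{for all }u\in\mathbb R^{dT},$$
*where $\ln_+=\max(0,\ln)$.*

For deterministic algorithms, there are no other guarantees.

**Theorem 3.** *Consider any deterministic $B$-bit algorithm and any $\varepsilon>0$ with $R(0)\le\varepsilon$. There is a multiresolution norm of rank $O(d+BL+L^2)$ such that*
$$\mathcal N(u)\le C\sqrt d\,L^2\,\big(R(u)+\varepsilon\big)\qquad\text{for all }u\in\mathbb R^{dT}.$$

In fixed dimension, Theorems 2 and 3 describe all even regret bounds attainable deterministically with $B$ bits, up to logarithmic factors in regret and memory. For randomized algorithms we have the following simulations.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(a) There is an orthonormal dictionary, with $O(d+BL)$ features assigned to each dyadic interval and supported on it, on which the sparse coding algorithm of [ZCP23] guarantees*
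$$\mathrm{Reg}(u)\le\tilde O\big(\sqrt{d(d+B)}\,(R(u)+\varepsilon)\big)\qquad\text{for all }u.$$

*(b) For any dictionary $h_1,\ldots,h_N$, a deterministic algorithm with $\tilde O(d+B)$ bits guarantees*
$$\mathrm{Reg}\Big(\sum_nc_nh_n\Big)\le\varepsilon+\tilde O\Big(\sqrt{d\ln(2N)}\,\sum_n|c_n|\,\big(R(h_n)+\varepsilon\big)\Big)\qquad\text{for all }c\in\mathbb R^N.$$

*Proof.* Take the decomposition of Theorem 1, and let $m$ be its rank. For (a), choose an orthonormal basis of each $W_I$. The sum in (1) is then at most $\sqrt m\sum_I\|\Pi_Iu\|_2$. For (b), apply Lemma 1, the triangle inequality and Theorem 2. ∎

For fixed $d$ and polylogarithmic $B$, part (a) loses only logarithmic factors. Part (b) says that on dictionaries of polynomial size, randomization cannot substantially reduce the regret charged to each feature, at any memory size.

**Power law.** The Fourier dictionary has no local structure, and its memory cost turns out to be unavoidable.

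**Proposition 1.** *Let $d=1$ and $CL^2\le B\le T/72$, and take coefficients in the real orthonormal Fourier basis. The minimax regret of $B$-bit algorithms is*

- *$\tilde\Theta(\sqrt{kET/B})$ over comparators with at most $k\le B$ nonzero coefficients and $\|u\|_2^2\le E$;*
- *$\tilde\Theta(TB^{1/2-\alpha})$ over comparators whose $n$-th largest coefficient has magnitude at most $\sqrt T\,n^{-\alpha}$ for every $n$, where $\alpha\in(1/2,1)$ is fixed.*

Thus the rate $T^{3/2-\alpha}$ derived in [ZCP23] requires nearly linear memory in the Fourier basis. In the Haar basis, polylogarithmic memory gives the same rate.

**Proof sketch.** Cut time into intervals. To prove Theorem 1, we use signs that are uniform within each interval but correlated across intervals through a random comparator. The algorithm enters an interval with only $B$ bits about these signs. The environment can therefore cancel the algorithm's whole advantage by a correction of energy $O(B)$. The comparator's advantage survives unless its restrictions to the interval lie near a subspace of dimension $O(B)$. A minimax argument makes this subspace independent of the comparator. Orthogonalizing across scales then gives the wavelets.

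**The role of adaptivity.** As in [ZCP23], the environment sees $x_t$ before choosing $l_t$. This is irrelevant for deterministic algorithms, but it matters for randomized ones. Against linear losses fixed in advance, one could sample a single feature out of $N$ and multiply its predictions by $N$, without changing the expected loss.

## 3 Optimality of the Haar OLR algorithm

The wavelets of Section 2 depend on the algorithm. We now show that a mild invariance requirement singles out the Haar bound.

### 3.1 Retiming and grouped Haar coefficients

Extend sequences by zero outside $[1:T]$. For $a\in[1,2]$ and $b\in[0,T/2]$, define the *retiming*
$$u^{a,b}_t=u_{\lceil(t-b)/a\rceil},\qquad t\in[1:T].$$
It delays $u$ by $b$ and slows it down by the constant factor $a$. We consider comparators supported on $[1:T/4]$, so that every retiming fits within the horizon. Any finite sequence has this form after padding. Put
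$$\bar R(u)=\max_{a,b}R(u^{a,b}).$$
For these comparators, retiming changes the maximum norm, norm sum, energy, path length and number of switches by at most a factor two. The usual dynamic regret bounds therefore control $\bar R$ as well as $R$.

Let $\psi_J\in\mathbb R^T$ be the unit Haar wavelet on a dyadic interval $J$. Let $\hat u_J=\sum_t\psi_{J,t}u_t\in\mathbb R^d$ and $\bar u=T^{-1}\sum_tu_t$. By [ZCP23, Appendix D.3], Haar OLR guarantees $\varepsilon+\tilde O(\|u\|_{\rm Haar})$, where
$$\|u\|_{\rm Haar}=\sqrt T\,\|\bar u\|_2+\sum_J\|\hat u_J\|_2.$$
For fixed $d$, Theorem 2 attains this bound with $O(L^2)$ bits.

Fix a power of two $n$, and set $\ell_0=\max(2,T/n)$. We split $\mathbb R^{dT}$ into orthogonal *groups*.

- For each power of two $2\le\ell<\ell_0$ and each dyadic interval $I$ of length $n\ell$, the *fine group* of scale $\ell$ on $I$ is the span of $\psi_J\otimes\mathbb R^d$ over $J\subseteq I$ with $|J|=\ell$.
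- The *coarse group*, of scale $\ell_0$, consists of the sequences that are constant on dyadic intervals of length $\ell_0/2$.

The groups form a wavelet decomposition of rank $2nd$, with the unused spaces equal to zero. Summing over the groups $Z$, define
$$\|u\|_{(n)}=\sum_Z\|\Pi_Zu\|_2.$$
Each group contains at most $2n$ Haar features, and it is a sum of at most $3n/n'$ groups of parameter $n'\le n$. Hence
$$\|u\|_{(n)}\le\|u\|_{\rm Haar}\le\sqrt{2n}\,\|u\|_{(n)},\qquad \|u\|_{(n)}\le\|u\|_{(n')}\le\sqrt{3n/n'}\,\|u\|_{(n)}.\tag{3}$$

### 3.2 Main result

**Theorem 4.** *Let $u$ be supported on $[1:T/4]$, and let $n$ be a power of two.*

*(a) If $n\ge CBL^4$, every $B$-bit algorithm, possibly randomized, satisfies $\|u\|_{(n)}\le C\sqrt d\,L^3\bar R(u)$. Consequently, every $B$-bit algorithm satisfies*
$$\|u\|_{\rm Haar}\le C\sqrt{dB}\,L^5\,\bar R(u).\tag{4}$$

*(b) Some deterministic algorithm with $O(dnL^2)$ bits, depending on $u$, satisfies $\bar R(u)\le CL^{5/2}\|u\|_{(n)}$.*

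By (3), when $d$ is fixed and $B\ge CdL^2$ is a power of two, the optimal value of $\bar R(u)$ is $\tilde\Theta(\|u\|_{(B)})$.

Inequality (4) compares guarantees as functions of the comparator. Fix $d$, and take any even bound that is stable under retiming and attainable with polylogarithmic memory. Up to logarithmic factors, Haar OLR is at least as good on every comparator covered by the theorem.

**Example 1 (The factor $\sqrt B$ is sharp).** Let $d=1$, and let $u_t=(-1)^t$ on $[1:T/4]$. Then $\|u\|_{\rm Haar}=\Theta(T)$, while $\|u\|_{(n)}=\Theta(T/\sqrt n)$ for $n\le T/8$. The optimal regret against the retimings of $u$ is $\tilde\Theta(T/\sqrt B)$ for $CL^2\le B\le T$.

**Example 2 (Retiming is needed).** For the same $u$, sparse coding with the single feature $u$ stores a constant number of scalars and has regret $\tilde O(\sqrt T)$ against $\pm u$. So $\bar R$ cannot be replaced by $R$ in (4).

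**Proof sketch.** Within a fine group, an algorithm can compete cheaply along only $O(B)$ directions. A random delay spreads a signal over locations, and a random speed spreads it over frequencies. Together they leave about a $\sqrt{B/n}$ fraction of its grouped norm in the cheap directions. When $n$ is somewhat larger than $B$, the algorithm must pay for the rest.

## 4 Conclusion

Wavelets entered unconstrained dynamic regret as an efficient choice of dictionary. We have shown that a small memory budget forces this structure, and that stability under retiming forces the Haar bound. Several questions remain.

- Does Theorem 3 extend to randomized algorithms? Corollary 1 covers small memory and dictionaries of polynomial size.
- What is the correct dependence on $d$, and what are the correct logarithmic factors?
- For which dictionaries can a nearly optimal wavelet decomposition be found and run efficiently?

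# Appendix

**Organization.** Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D proves Theorem 4, and Appendix E proves Proposition 1.

## A Detail on the general lower bound

Fix a $B$-bit algorithm. The function $R$ is a finite, even supremum of affine functions. It is therefore convex and continuous, and $0\le R(0)\le R(u)$.

For a fixed gradient sequence $g$, we have $R(u)\ge\mathbb E\langle g,x\rangle+|\langle g,u\rangle|$. Average this over $g$ uniform on $\{\pm d^{-1/2}\}^{dT}$. The first term vanishes, and Khintchine's inequality gives
$$\|u\|_2\le\sqrt{2d}\,R(u).\tag{5}$$

### A.1 Gaussian comparators

**Lemma 2.** *Let $\mathcal U$ be a compact symmetric convex set on which $R\le r$. Let $v$ be a centered Gaussian vector in the span of $\mathcal U$. For each interval $I$ in a disjoint family, let $\Sigma_I$ be the covariance of $v_I$, choose $\rho_I>0$, and put $Q_I=\Sigma_I(\Sigma_I+\rho_I^2\mathrm{Id})^{-1}$. Then*
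$$\sum_I\rho_I\,(\operatorname{tr}Q_I-9B)\le8\sqrt d\;r\;\mathbb E\|v\|_{\mathcal U}.$$

*Proof.* We may assume that $\mu=\mathbb E\|v\|_{\mathcal U}$ is positive. Let $\nu=1+\lfloor\|v\|_{\mathcal U}/\mu\rfloor$. Then $v/(\nu\mu)\in\mathcal U$ and $\mathbb E\nu\le2$. Coding $\nu$ in unary shows that its entropy is at most two bits.

**Step 1: the environment.** For each $I$, let $\theta_I=v_I+\rho_I\zeta_I$, where $\zeta_I$ is an independent standard Gaussian vector in $\mathbb R^{dI}$. By Gaussian conditioning, the residual
$$w_I=v_I-Q_I\theta_I$$
is independent of $\theta_I$ and has covariance $\rho_I^2Q_I$. Write $w_I=\rho_IQ_I^{1/2}z_I$, where $z_I$ is standard Gaussian in $\mathbb R^{dI}$ and independent of $\theta_I$. If $Q_I$ is singular, use fresh randomness on its kernel. Let $\xi_I$ be the coordinatewise sign of $z_I$. It is uniform on the sign cube and independent of $\theta_I$.

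The environment draws all these variables in advance, independently of the seed $\omega$. Outside the given intervals it plays the zero loss. In a round $t\in I$, it plays the linear loss with gradient
$$g_t=-\frac{\xi_t-\delta_t}{2\sqrt d},\qquad \delta_t=\mathbb E[\xi_t\mid x_t,\theta_I,\nu]\in[-1,1]^d.$$
This definition is recursive: the rules for earlier rounds determine the joint law of $(\xi_t,x_t,\theta_I,\nu)$. We have $\|g_t\|_2\le1$ and $\mathbb E[g_t\mid x_t,\theta_I,\nu]=0$.

Conditionally on the environment's draws, the expected value of $\langle g,x-v/(\nu\mu)\rangle$ is at most $r$. Multiply by $\nu\mu$ and take expectations. Since $\mathbb E[\nu\langle g_t,x_t\rangle]=0$ and $\mathbb E\langle g_I,Q_I\theta_I\rangle=0$, we obtain
$$\sum_I\mathbb E\langle\xi_I-\delta_I,w_I\rangle\le4\sqrt d\,r\mu.\tag{6}$$

**Step 2: the correction is small.** Write $\mathbb I$ for mutual information in nats. A distribution on the sign cube with mean $\delta$ has relative entropy at least $\|\delta\|_2^2/2$ with respect to the uniform distribution. This follows from subadditivity of entropy and Pinsker's inequality. Therefore
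$$\mathbb E\|\delta_t\|_2^2\le2\,\mathbb I(\xi_t;x_t,\theta_I,\nu).$$

Let $\sigma$ be the state on entering $I$, and set $X=(\omega,\theta_I,\nu,\sigma)$. For $t\in I$, the prediction $x_t$ is a function of $X$ and the earlier signs within $I$. The signs within $I$ are independent, so data processing and the chain rule give
$$\mathbb E\|\delta_I\|_2^2\le2\,\mathbb I(\xi_I;X)=2\,\mathbb I(\xi_I;\nu,\sigma\mid\omega,\theta_I)\le2(B+2)\ln2\le\tfrac92B.$$

**Step 3: the comparator's advantage.** Since $0\preceq Q_I\preceq\mathrm{Id}$,
$$\mathbb E\langle\xi_I,w_I\rangle=\sqrt{2/\pi}\,\rho_I\operatorname{tr}Q_I^{1/2}\ge\tfrac34\rho_I\operatorname{tr}Q_I.$$
By Cauchy–Schwarz and Step 2,
$$\mathbb E\langle\delta_I,w_I\rangle\le\rho_I\sqrt{\tfrac92B\operatorname{tr}Q_I}\le\rho_I\big(\tfrac14\operatorname{tr}Q_I+\tfrac92B\big).$$
Substituting both estimates into (6) proves the lemma. ∎

### A.2 Local subspaces

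**Lemma 3.** *Suppose $R(0)\le\varepsilon$, where $\varepsilon>0$. For every partition of $[1:T]$ into intervals, there are subspaces $V_I\subseteq\mathbb R^{dI}$ of dimension at most $36B$ such that*
$$\sum_I\mathrm{dist}(u_I,V_I)\le C\sqrt d\,L\,\big(R(u)+\varepsilon\big)\qquad\text{for all }u.$$

*Proof.* Set $m=18B$. We may assume $m<dT$, since otherwise we can take $V_I=\mathbb R^{dI}$.

**Step 1: reduction to a prior.** Let $\mathcal U=\{R\le2\varepsilon\}$. It is a neighborhood of the origin, and by (5) it lies in the Euclidean ball of radius $D=3\sqrt d\,\varepsilon$. If $s=\|u\|_{\mathcal U}>1$, convexity gives $2\varepsilon=R(u/s)\le\varepsilon+R(u)/s$. Hence, for every $u$,
$$\varepsilon\|u\|_{\mathcal U}\le R(u)+\varepsilon.\tag{7}$$

It suffices to find matrices $0\preceq A_I\preceq\mathrm{Id}$ on $\mathbb R^{dI}$, with $\operatorname{tr}A_I\le m$, such that
$$\sum_I\|(\mathrm{Id}-A_I)u_I\|_2\le C\sqrt d\,L\varepsilon\qquad\text{for all }u\in\mathcal U.\tag{8}$$
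Indeed, let $V_I$ be spanned by the eigenvectors of $A_I$ with eigenvalue above $1/2$. Its dimension is at most $2m$, and $\mathrm{dist}(u_I,V_I)\le2\|(\mathrm{Id}-A_I)u_I\|_2$. Homogeneity and (7) then prove the lemma.

The admissible tuples $(A_I)$ form a compact convex set, on which the left side of (8) is convex and continuous. By the minimax theorem, it is enough to achieve (8) in expectation under each finitely supported distribution $\pi$ on $\mathcal U$. Fix such a $\pi$.

**Step 2: choosing the parameters.** Let $H=mT$, and draw $u^{(1)},\ldots,u^{(H)}$ independently from $\pi$. Conditionally on this sample, the Gaussian vector $v=\sum_{i\le H}\gamma_iu^{(i)}/i$ satisfies
$$\mathbb E_\gamma\|v\|_{\mathcal U}\le1+\ln H\le CL,\qquad \Sigma_I=\sum_{i\le H}i^{-2}\,u_I^{(i)}u_I^{(i)\top}.$$
Let $Q_I(\rho)=\Sigma_I(\Sigma_I+\rho^2\mathrm{Id})^{-1}$. The function $\mathbb E\operatorname{tr}Q_I(\rho)$, averaged over the sample, is continuous in $\rho>0$ and tends to zero at infinity. Let $\rho_I$ be the smallest $\rho\ge D/H$ at which it is at most $m$. This number does not depend on the sample. Write $Q_I=Q_I(\rho_I)$.

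If $\rho_I>D/H$, then $\mathbb E\operatorname{tr}Q_I=18B$. Apply Lemma 2 to these intervals with $r=2\varepsilon$, and average over the sample. Their contribution to $\sum_Im\rho_I$ is at most $C\sqrt d\,L\varepsilon$. The other intervals contribute at most $TmD/H=D$. Therefore
$$\sum_Im\rho_I\le C\sqrt d\,L\varepsilon.\tag{9}$$

**Step 3: leaving one sample out.** Fix $I$, and put $y_i=u_I^{(i)}/i$. The Sherman–Morrison formula gives
$$\operatorname{tr}Q_I=\sum_{i\le H}\frac{s_i}{1+s_i},\qquad s_i=y_i^\top\big(\Sigma_I-y_iy_i^\top+\rho_I^2\mathrm{Id}\big)^{-1}y_i.$$
Let $u\sim\pi$ be a fresh draw, and define $q\ge0$ by
$$q^2=u_I^\top(\mathrm{Id}-Q_I)u_I=\rho_I^2\,u_I^\top(\Sigma_I+\rho_I^2\mathrm{Id})^{-1}u_I.$$
The matrix inverted in $s_i$ is independent of $y_i$. Thus $s_i$ has the same law as
$$i^{-2}\,u_I^\top\big(\Sigma_I-y_iy_i^\top+\rho_I^2\mathrm{Id}\big)^{-1}u_I\ \ge\ \frac{q^2}{i^2\rho_I^2}.$$
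The right side is at least one when $i\le q/\rho_I$. Moreover, $q/\rho_I\le D/\rho_I\le H$. It follows that
$$m\ge\mathbb E\operatorname{tr}Q_I\ge\tfrac12\,\mathbb E\lfloor q/\rho_I\rfloor,$$
so $\mathbb Eq\le3m\rho_I$.

Take $A_I=\mathbb EQ_I$, which is admissible. Jensen's inequality gives
$$\mathbb E\|(\mathrm{Id}-A_I)u_I\|_2\le\mathbb E\|(\mathrm{Id}-Q_I)u_I\|_2\le\mathbb Eq\le3m\rho_I.$$
Summing over $I$ and using (9) proves (8) in expectation under $\pi$. ∎

### A.3 Assembling the scales

**Lemma 4.** *Suppose each dyadic interval $I$ of length at least two is assigned a subspace $V_I\subseteq\mathbb R^{dI}$ of dimension at most $m$. There is a wavelet decomposition of rank $2\max(d,mL)$ such that $W_I\perp V_I$ for all $I\ne*$.*

*Proof.* For $|I|\ge2$, let $U_I$ be the span of the restrictions to $I$ of all $V_J$ with dyadic $J\supseteq I$. Its dimension is at most $mL$. For a singleton $I$, let $U_I=\mathbb R^{dI}$.

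If $I_-$ and $I_+$ are the halves of $I$, then $U_I\subseteq U_{I_-}\oplus U_{I_+}$. Let $W_I$ be the orthogonal complement of $U_I$ in this sum, and let $W_*=U_{[1:T]}$. Applying $U_{I_-}\oplus U_{I_+}=U_I\oplus W_I$ from the leaves to the root gives $\mathbb R^{dT}=\bigoplus_IW_I$. Finally, $W_I\perp V_I$ because $V_I\subseteq U_I$. ∎

*Proof of Theorem 1.* Apply Lemma 3 to the partition into dyadic intervals of each length $2,4,\ldots,T$, and then apply Lemma 4. For $I\ne*$, we have $\|\Pi_Iu\|_2\le\mathrm{dist}(u_I,V_I)$. Sum over the at most $L$ lengths, and bound $\|\Pi_*u\|_2$ by (5). ∎

## B Detail on the multiresolution algorithm

*Proof of Theorem 2.* By passing to subgradients, it suffices to treat linear losses with $\|g_t\|_2\le1$. We run one learner for each $I\in\mathcal D$ and add their predictions. Each learner predicts zero outside its interval.

**One interval.** Fix $I$ and number its rounds $1,\ldots,|I|$. Let $\|\cdot\|_\circ$ be the dual norm of $\|\cdot\|_I$ on $W_I$. Let $A_t:\mathbb R^d\to W_I$ place a vector in round $t$ and then apply $\Pi_I$. With independent standard Gaussian vectors $\gamma_r\in\mathbb R^d$, define
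$$\Phi_t(s)=\mathbb E\exp\Big\|s+\sqrt{2\pi}\sum_{r=t+1}^{|I|}A_r\gamma_r\Big\|_\circ,\qquad s\in W_I.$$
Each $\Phi_t$ is convex and satisfies $\Phi_t(s+s')\le e^{\|s'\|_\circ}\Phi_t(s)$.

By (2), the function $y\mapsto\|\Pi_Iy\|_\circ$ has Gaussian mean at most one and is $\sqrt{\pi/2}$-Lipschitz. Gaussian concentration gives
$$\Phi_0(0)\le\exp\big(\sqrt{2\pi}+\pi^2/2\big)\le e^8.$$

In the norm $\|\cdot\|_\circ$, take a $1/T$-net of the ball of radius $2T$ that contains zero and has at most $(1+4T^2)^m$ points. Set $\eta=\varepsilon e^{-8}/T$, $\eta_t=\eta e^{-(t-1)/T}$ and $s_0=0$. In round $t$, the learner does the following.

1. Choose $p_t\in\partial\Phi_t(s_{t-1})$ by a fixed rule, and predict $x_t^I=\eta_tA_t^\top p_t$.
2. Put $y_t=-A_tg_t$, and round $s_{t-1}+y_t$ to a nearest net point $s_t$.

The point being rounded has norm at most $T\sqrt{\pi/2}+1\le2T$, so each rounding error is at most $1/T$. The learner stores only $s_t$, which takes $O(mL)$ bits. At most $L$ learners are active in a round, which proves the memory bound.

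**Regret.** Abbreviate $s=s_{t-1}$ and $y=y_t$. Then
$$\begin{aligned}\Phi_t(s+y)-\langle p_t,y\rangle&\le\Phi_t(s+y)+\Phi_t(s-y)-\Phi_t(s)\\&\le\tfrac12\Phi_t(s+2y)+\tfrac12\Phi_t(s-2y)\\&\le\Phi_{t-1}(s).\end{aligned}$$
The first two lines use convexity. For the last, write $g_t=\beta e$, with $\|e\|_2=1$ and $\beta\in[0,1]$. The second line is even and convex in $\beta$, so it is largest at $\beta=1$. Given the sign of $\langle\gamma_t,e\rangle$, the mean of $\sqrt{2\pi}\,\gamma_t$ is $\pm2e$. Conditional Jensen's inequality gives the last line.

Including the rounding error, we obtain
$$\eta_{t+1}\Phi_t(s_t)\le\eta_t\Phi_{t-1}(s_{t-1})-\langle g_t,x_t^I\rangle.$$
Let $z=\|\Pi_Ig\|_\circ$ and $\rho=\|\Pi_Iu\|_I$. The final state has norm at least $z-1$. Telescoping, and then maximizing over $z$, gives
$$\langle g,x^I-\Pi_Iu\rangle\le\eta e^8-\eta e^{z-2}+\rho z\le\frac\varepsilon T+\rho\Big(1+\ln_+\frac\rho\eta\Big).$$
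Sum over the $T$ members of $\mathcal D$, using $\rho\le\mathcal N(u)$ inside the logarithm. ∎

## C Detail on deterministic algorithms

In this appendix, $\xi$ is a uniform sign vector, and $\phi_{\mathcal K}(u)=\max_{y\in\mathcal K}\langle y,u\rangle$. We use two classical results.

- **Talagrand's inequality** [Tal88]. Every nonempty $\mathcal A\subseteq\{\pm1\}^n$ satisfies $\mathbb E\exp\big(\mathrm{dist}(\xi,\operatorname{conv}\mathcal A)^2/8\big)\le1/\mathbb P(\mathcal A)$. In particular,
$$\mathbb E\,\mathrm{dist}(\xi,\operatorname{conv}\mathcal A)^2\le8\ln\big(1/\mathbb P(\mathcal A)\big).\tag{10}$$
- **Pisier's inequality** [Pis89, Chapter 2]. If $f(\gamma)$ takes values in a normed space of dimension at most $n$, and $A=\mathbb E[f(\gamma)\gamma^\top]$, then $\mathbb E\|A\gamma\|^2\le C\ln^2(n+1)\,\mathbb E\|f(\gamma)\|^2$.

**Lemma 5.** *Let $\mathcal K\subset\mathbb R^n$ be compact, symmetric and convex, with $\mathbb E\,\mathrm{dist}(\xi,\mathcal K)^2\le\Delta$. There is a subspace $V$ of dimension at most $2\pi\Delta$ such that every subspace $W\perp V$ satisfies $\mathbb E\|\Pi_W\gamma\|_{\mathcal K}\le C\ln(n+1)$.*

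*Proof.* Let $f(\gamma)$ be the point of $\mathcal K$ nearest to $\operatorname{sign}(\gamma)$, and let $A=\mathbb E[f(\gamma)\gamma^\top]$. Pisier's inequality, applied in the span of $\mathcal K$, gives $\mathbb E\|A\gamma\|_{\mathcal K}\le C\ln(n+1)$.

Put $\beta=\sqrt{2/\pi}$. Since $\mathbb E[\operatorname{sign}(\gamma)\gamma^\top]=\beta\,\mathrm{Id}$, Bessel's inequality gives $\|A-\beta\,\mathrm{Id}\|_F^2\le\Delta$. Let $V$ be spanned by the left singular vectors of $A$ with singular value below $\beta/2$. Each such unit vector $y$ has $\|(A-\beta\,\mathrm{Id})^\top y\|_2\ge\beta/2$. Hence $\dim V\le4\Delta/\beta^2=2\pi\Delta$.

If $W\perp V$, then $AA^\top\succeq(\beta^2/4)\Pi_W$. So $A\gamma$ has the law of $(\beta/2)\Pi_W\gamma$ plus an independent centered Gaussian vector. Jensen's inequality completes the proof. ∎

*Proof of Theorem 3.* Run the algorithm on the gradients $g=-\xi/\sqrt d$. Its gain on an interval $I$ is $\Gamma_I=\langle\xi_I,x_I\rangle/\sqrt d$.

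**Step 1: many inputs have the same effect.** The gain on a prefix has mean zero. It is also at least $-\varepsilon$, because the environment could continue with zero losses. Its expected absolute value is thus at most $2\varepsilon$. Consequently, $\mathbb E|\Gamma_I|\le4\varepsilon$ for every interval $I$.

The integer $q_I=\lceil T\Gamma_I/\varepsilon\rceil$ has $\mathbb E|q_I|\le4T+1$, so its entropy is $O(L)$. Let $Y_I$ be the triple consisting of the entry state, the exit state and $q_I$. For a possible value $y=(\sigma,\sigma',q)$, let $\mathcal A_I(y)$ be the set of sign patterns on $I$ that produce $(\sigma',q)$ when started from $\sigma$.

The entry state is independent of $\xi_I$. Therefore
$$\sum_y\mathbb P(Y_I=y)\ln\frac1{\mathbb P(\mathcal A_I(y))}$$
is the conditional entropy of $Y_I$ given the entry state, which is at most $C(B+L)$. Using Minkowski sums, define
$$\mathcal C_I=\sum_y\mathbb P(Y_I=y)\operatorname{conv}\mathcal A_I(y),\qquad \mathcal K_I=\tfrac12(\mathcal C_I-\mathcal C_I).$$
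The squared distance to a Minkowski average is at most the average of the squared distances. By (10) and the symmetry of $\xi_I$,
$$\mathbb E\,\mathrm{dist}(\xi_I,\mathcal K_I)^2\le C(B+L).\tag{11}$$

**Step 2: exchanging the inputs.** Fix $u$ and a partition into intervals. Given $\xi$, replace each $\xi_I$ by a maximizer of $\langle\cdot,u_I\rangle$ over $\mathcal A_I(Y_I)$. By induction over the intervals, all boundary states are unchanged. Each gain changes by at most $\varepsilon/T$. The regret on the new sequence therefore shows that
$$R(u)\ge\frac1{\sqrt d}\sum_I\phi_{\mathcal A_I(Y_I)}(u)-\Gamma_{[1:T]}-\varepsilon.$$
Take expectations, and average the resulting inequalities for $u$ and $-u$. This gives
$$\sum_I\phi_{\mathcal K_I}(u)\le\sqrt d\,\big(R(u)+\varepsilon\big).\tag{12}$$

**Step 3: the root.** Let $\mathcal A_*=\{\xi:\Gamma_{[1:T]}\le99\varepsilon\}$ and $\mathcal K_*=\operatorname{conv}(\mathcal A_*\cup-\mathcal A_*)$. By the definition of $R$,
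$$\phi_{\mathcal K_*}(u)\le\sqrt d\,\big(R(u)+99\varepsilon\big).\tag{13}$$
Markov's inequality for $\Gamma_{[1:T]}+\varepsilon$ gives $\mathbb P(\mathcal A_*)\ge0.99$. Since $16\pi\ln(100/99)<1$, inequality (10) shows that Lemma 5 applies to $\mathcal K_*$ with $V=\{0\}$.

**Step 4: the norm.** By (11), Lemma 5 assigns to every dyadic interval a subspace $V_I$ of dimension $O(B+L)$. Lemma 4 gives a wavelet decomposition of the claimed rank. For some $\kappa\le CL$, it satisfies $\mathbb E\|\Pi_I\gamma\|_{\mathcal K_I}\le\kappa$ for all $I\in\mathcal D$, including the root.

Define $\|w\|_I=\kappa\,\phi_{\mathcal K_I\cap W_I}(w)$ for $w\in W_I$. Its dual norm is $\|\cdot\|_{\mathcal K_I}/\kappa$, so (2) holds. Also, $\|\Pi_Iu\|_I\le\kappa\,\phi_{\mathcal K_I}(u)$. Sum (12) over the dyadic lengths and add (13). ∎

## D Detail on the Haar bound

Fix $n$. An *atom of scale $\ell$* is a unit vector $z$ in a group of that scale, extended by zero to $\mathbb Z$. It is supported on an interval of length at most $n\ell$, and it is constant on dyadic intervals of length $\ell/2$. In particular,
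$$\sum_{s\in\mathbb Z}\|z_{s+1}-z_s\|_2^2\le8/\ell.\tag{14}$$
Every $u$ is a nonnegative combination of atoms with total weight $\|u\|_{(n)}$. It therefore suffices to prove the next two lemmas for atoms.

### D.1 Stability under time changes

**Lemma 6.** *Let $\tau:\mathbb Z\to\mathbb Z$ be nondecreasing, take each value at most twice, and have increments at most two. The restriction of $u\circ\tau$ to $[1:T]$ satisfies $\|u\circ\tau\|_{(n)}\le CL\|u\|_{(n)}$.*

*Proof.* Let $z$ be an atom of scale $\ell$, and let $v=z\circ\tau$. Then $\|v\|_2\le\sqrt2$, and $v$ is supported on an interval of length at most $2n\ell$. The coarse group contributes at most $\sqrt2$. At a fine scale $\ell'\ge\ell$, at most three groups meet the support, so they contribute $O(1)$.

Consider a fine scale $\ell'<\ell$ and a dyadic interval $J$ of that length. Between $\tau(\min J)$ and $\tau(\max J)$ there are fewer than $\ell$ steps, so $z$ jumps at most twice there. The norm $\|\hat v_J\|_2$ is at most $\sqrt{\ell'}$ times the total size of these jumps. Different intervals $J$ involve different jumps. Hence (14) gives
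$$\sum_{|J|=\ell'}\|\hat v_J\|_2^2\le16\,\ell'/\ell.$$
At most $3\ell/\ell'$ groups of this scale meet the support. By Cauchy–Schwarz, they also contribute $O(1)$. There are at most $L$ scales. ∎

The lemma applies to $\tau(t)=\lceil(t-b)/a\rceil$ and to $\tau'(s)=\lfloor b+as\rfloor$. We have $\tau(\tau'(s))=s$. If $u$ is supported on $[1:T/4]$, then $u\circ\tau$ vanishes outside $[1:T]$, so $u=u^{a,b}\circ\tau'$. For such $u$,
$$\frac{\|u\|_{(n)}}{CL}\le\|u^{a,b}\|_{(n)}\le CL\,\|u\|_{(n)}.\tag{15}$$

### D.2 Random retiming avoids small subspaces

**Lemma 7.** *For every fine group $Z$, fix a subspace $F_Z\subseteq Z$ of dimension at most $m$. If $(a,b)$ is uniform on $[1,2]\times[0,T/2]$, then every $u\in\mathbb R^{dT}$ satisfies*
$$\mathbb E\sum_{Z\text{ fine}}\|\Pi_{F_Z}u^{a,b}\|_2\le CL\sqrt{m/n}\;\|u\|_{(n)}.$$

*Proof.* Let $z$ be an atom of scale $\ell$, and let $y$ be a unit vector in a fine group $Z$ of scale $\ell'$. The main estimate is
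$$\mathbb E\langle y,z^{a,b}\rangle^2\le\frac{C\ell'^2}{T\max(\ell,\ell')}.\tag{16}$$

**Step 1: the spectrum of $z$.** Let $f(x)=z_{\lceil x\rceil}$ for $x\in\mathbb R$, so that $\|f\|_{L^2}=1$ and $z^{a,b}_t=f((t-b)/a)$. Define
$$\tilde f(\lambda)=\int f(x)e^{-i\lambda x}\,dx,\qquad \Lambda(\lambda)=\int_{|\lambda|}^{2|\lambda|}\|\tilde f(s)\|_2^2\,ds.$$
For every $h>0$ we have $\|f-f(\cdot-h)\|_{L^2}^2\le8h/\ell$. This follows from (14) when $h\le\ell/2$, and from the triangle inequality otherwise. Take $h=1/|\lambda|$. On the range of integration defining $\Lambda(\lambda)$, the multiplier $|1-e^{-ish}|$ is bounded below by a constant. Plancherel's identity gives
$$\Lambda(\lambda)\le C\min\Big(1,\frac1{\ell|\lambda|}\Big).\tag{17}$$

**Step 2: the spectrum of $y$.** The function $\tilde y(\lambda)=\sum_ty_te^{-i\lambda t}$ is $2\pi$-periodic, and $\int_{-\pi}^\pi\|\tilde y\|_2^2=2\pi$. The sequence $y$ sums to zero on each dyadic interval of length $\ell'$. Its primitive $Y(x)=\sum_{t\le x}y_t$ therefore satisfies $\|Y\|_{L^2}\le\ell'$. By Plancherel's identity,
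$$\int_{\mathbb R}\frac{\|\tilde y(\lambda)\|_2^2}{\lambda^2}\,d\lambda\le2\pi\ell'^2.\tag{18}$$

**Step 3: averaging.** As a function of $b\in\mathbb R$, the inner product $\langle y,z^{a,b}\rangle$ has a Fourier transform of modulus at most $a\|\tilde y(\lambda)\|_2\|\tilde f(a\lambda)\|_2$. Extend the average over $b$ to an integral over $\mathbb R$, apply Plancherel's identity, and integrate over $a$. This gives
$$\mathbb E\langle y,z^{a,b}\rangle^2\le\frac CT\int_{\mathbb R}\|\tilde y(\lambda)\|_2^2\,\frac{\Lambda(\lambda)}{|\lambda|}\,d\lambda.$$
By (17) and (18), the integral is at most $C\ell'^2/\ell$.

It is also at most $C\ell'$. On $[-\pi,\pi]$, this follows from $\Lambda\le C$, Cauchy–Schwarz and (18). Outside that interval, $\Lambda(\lambda)/|\lambda|\le C/\lambda^2$, so the contribution is $O(1)$ by the periodicity of $\tilde y$. The two bounds prove (16).

**Step 4: summation.** For each $a$, the support of $z^{a,b}$ meets the interval of $Z$ only for $b$ in a set of length at most $2n\ell+n\ell'$. This event has probability at most $6n\max(\ell,\ell')/T$. Sum (16) over an orthonormal basis of $F_Z$, and apply Cauchy–Schwarz on this event:
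$$\mathbb E\|\Pi_{F_Z}z^{a,b}\|_2\le C\sqrt{mn}\;\ell'/T.$$
There are $T/(n\ell')$ fine groups of scale $\ell'$, and at most $L$ scales. ∎

### D.3 Proof of Theorem 4

Both claims are immediate for $u=0$, so assume $u\ne0$.

*Part (a).* Set $\varepsilon=\bar R(u)$. This is positive by (5), and it is at least $R(0)$. For every fine scale $\ell$, apply Lemma 3 to the dyadic intervals of length $n\ell$.

For the fine group $Z$ on $I$, put $F_Z=\Pi_ZV_I$. Its dimension is at most $36B$, and its orthogonal complement within $Z$ is orthogonal to $V_I$. Hence every $v$ satisfies
$$\|\Pi_Zv\|_2\le\mathrm{dist}(v_I,V_I)+\|\Pi_{F_Z}v\|_2.$$
Take $v=u^{a,b}$, sum over the fine groups, and bound the coarse group by (5). We obtain
$$\|u^{a,b}\|_{(n)}\le C\sqrt d\,L^2\bar R(u)+\sum_{Z\text{ fine}}\|\Pi_{F_Z}u^{a,b}\|_2.$$
Now average over $(a,b)$. By (15) and Lemma 7,
$$\|u\|_{(n)}\le C\sqrt d\,L^3\bar R(u)+CL^2\sqrt{B/n}\;\|u\|_{(n)}.$$
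If $n$ is at least a sufficiently large constant times $BL^4$, the last term is at most half the left side. This proves the first claim. Taking the smallest such power of two and using (3) proves (4).

*Part (b).* The sequence $u^{a,b}$ is determined by the position of $(a,b)$ relative to the lines $t=b+as$, where $t\in[1:T]$ and $s\in[0:T]$. An arrangement of $O(T^2)$ lines has $O(T^4)$ faces, so $u$ has $O(T^4)$ distinct retimings.

Apply Lemma 1 to this list and to the decomposition into groups. By (15), the resulting norm satisfies $\mathcal N(u^{a,b})\le CL^{3/2}\|u\|_{(n)}$ for all $a,b$. Theorem 2, with rank $2nd$ and $\varepsilon=\|u\|_{(n)}$, proves the claim. ∎

## E Application: the Fourier dictionary

*Proof of Proposition 1.*

**Lower bounds.** Choose a power of two $H\in[36B,72B)$, so that $H\le T$. Let $v$ be the $H$-periodic sequence whose first period is standard Gaussian. The $H$-periodic sequences are spanned by $H$ of the Fourier basis vectors. On those vectors, the coefficients of $v$ are independent with law $N(0,T/H)$.

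Fix $k\le B$ and $\beta>0$. Consider the sequences for which $k$ of these coefficients equal $\pm\beta$ and all other coefficients vanish. Their convex hull $\mathcal U$ is described, in terms of the $H$ coefficients $c$, by $\|c\|_\infty\le\beta$ and $\|c\|_1\le k\beta$. Therefore
$$\mathbb E\|v\|_{\mathcal U}\le\frac{\sqrt{T/H}}\beta\Big(\sqrt{2\ln(2H)}+\frac Hk\Big)\le\frac{C\sqrt{LTH}}{k\beta}.$$

Let $r$ be the algorithm's largest regret against these sequences. By convexity, $R\le r$ on $\mathcal U$. Apply Lemma 2 to the $T/H$ periods, with $\rho_I=1$. Each $Q_I$ equals $\mathrm{Id}/2$, so the left side of the lemma is at least $T/4$. It follows that
$$r\ge\frac{k\beta}{C}\sqrt{\frac T{BL}}.$$
For the sparse class, take $\beta=\sqrt{E/k}$. For the power law class, take $k=B$ and $\beta=\sqrt T\,B^{-\alpha}$.

**Upper bounds.** Choose a power of two $m\ge2$ of order $B/L^2$, small enough that the algorithm of Theorem 2 uses at most $B$ bits. Let $W_I=\mathbb R^I$ for the dyadic intervals of length $m$, and let the other spaces be zero.

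Apply Lemma 1 to the union of the Fourier basis $\{h_n\}$ and the standard basis $\{e_t\}$. This gives $\mathcal N(h_n)\le C\sqrt{LT/m}$ and $\mathcal N(e_t)\le C\sqrt L$. Hence any decomposition $u=\sum_nc_nh_n+z$ satisfies
$$\mathcal N(u)\le C\sqrt L\,\big(\sqrt{T/m}\,\|c\|_1+\sqrt T\,\|z\|_2\big).$$

For the sparse class, take $z=0$, so that $\|c\|_1\le\sqrt{kE}$. For the power law class, keep the $B$ largest coefficients in $c$. Then $\|c\|_1=O(\sqrt T\,B^{1-\alpha})$ and $\|z\|_2=O(\sqrt T\,B^{1/2-\alpha})$, with constants depending on $\alpha$. In each case, apply Theorem 2 with $\varepsilon$ equal to the resulting bound on $\mathcal N$. ∎
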